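# Improved Rounding for Graph Partition with $k/n$ Close to One, and Conditional Hardness of the Same Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study three graph partition problems in which exactly $k$ of $n$ nodes must be chosen. Let $k=(1-\tau)n$ for a fixed, sufficiently small $\tau>0$, and let $L=\ln(1/\tau)$. We round a semidefinite relaxation in randomized polynomial time and obtain the ratios

- $1-\tau+\frac{\tau}{L}(2\ln L-\ln\ln L-O(1))$ for Dense-$k$-Subgraph,
- $1-2\tau+(2\sqrt2\pi-o(1))\tau^{3/2}$ for Max-Not-Cut,
- $1-\tau^2+(c^*-o(1))\tau^4L^2$ for Max-Vertex-Cover, where $c^*=6.176\ldots$

Under the Unique Games Conjecture, the third ratio is optimal, including the constant $c^*$. Under the Small Set Expansion Hypothesis, the first is optimal up to the $O(1)$ term, and the constant $2\sqrt2\pi=8.885\ldots$ in the second cannot be raised to $10.14$.

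**Key words.** Dense-$k$-Subgraph, Max-Not-Cut, Max-Vertex-Cover, performance ratio, semidefinite programming, hardness of approximation.

# 1 Introduction

An instance of a maximization graph partition (MAX-GP) problem is an $n$-node graph with non-negative edge weights, together with an integer $k$. The task is to choose a set $S$ of $k$ nodes with the largest value $w(S)$. This value is the weight of

- the edges inside $S$, in *Dense-$k$-Subgraph (DSP)*;
- the edges leaving $S$, in *Max-Cut with size $k$ (MC)*;
- the edges not leaving $S$, in *Max-Not-Cut (MNC)*;
- the edges touching $S$, in *Max-Vertex-Cover (MVC)*.

An algorithm has ratio $R$ if its expected value is always at least $R$ times the optimum $w^*$.

Han, Ye and Zhang [10] proved a ratio for each of these problems as a function of $k/n$, by rounding a semidefinite programming (SDP) relaxation. Better ratios in the middle range of $k/n$ were found in [9, 11] and, with the Lasserre hierarchy, in [1, 19, 20]. We consider the range $k=(1-\tau)n$ with $\tau$ small, and write $L=\ln(1/\tau)$. In this range the ratios tabulated in [10] are below elementary ones. To our knowledge the elementary ratios are still the best published for DSP, MNC and MVC.

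For DSP the known ratio is $k/n=1-\tau$; see Feige and Langberg [6]. At the opposite end, $k/n\to0$, Ghoshal and Lee [7] determined the optimal ratio up to a constant factor under the Small Set Expansion Hypothesis (SSEH).

For MC, Raghavendra and Tan [19] obtain about $0.858$. Austrin and Stanković [2] proved numerically matching hardness in our range under the Unique Games Conjecture (UGC), so we do not consider MC further. The ratio $0.858$ also holds for MNC, but for small $\tau$ a random set does better, with $1-2\tau(1-\tau)$.

For MVC, the SDP ratios are about $0.929$ in general [2, 19] and $0.9401$ for $k=n/2$ [1]. A random set gives $1-\tau^2$. The UGC hardness bound of [2] evaluates to $1-\tau^2+(2+o(1))\tau^3L$.

We improve the three elementary ratios and show that, under these hypotheses, each gain has the largest possible order. Table 1 summarizes the results. In it,
$$c^*=\min_{s>0}\frac{e^{2s}-1}{s^2}=6.176\ldots$$

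| Problem | Earlier ratio | Gain achieved here | Upper limit on the gain | Hypothesis for the limit |
|---|---|---|---|---|
| DSP | $1-\tau$ | $2\tau\ln L/L$ | $2\tau\ln L/L$ | SSEH |
| MNC | $1-2\tau(1-\tau)$ | $2\sqrt2\pi\,\tau^{3/2}$ | $10.14\,\tau^{3/2}$ | SSEH |
| MVC | $1-\tau^2$ | $c^*\tau^4L^2$ | $c^*\tau^4L^2$ | UGC |

Table 1: Additive gains in the ratio as $\tau\to0$, up to factors $1+o(1)$

The algorithmic framework is not new. We condition a Lasserre solution as in [3, 19] and round it by Gaussian thresholds [14, 19]. Linear changes of the marginals appear in [1], random threshold functions in [14], and damped correlations in [10, 21]. What is new is a rounding rule for each problem and a family of instances that limits any further gain. For MVC, for example, the slope of the linear map is random, with $\mathrm E\theta=\mathrm E\theta^2$. This makes the analysis independent of the node degrees.

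Sections 2 and 3 give the algorithm, the main theorems and the common estimates. Section 4 prepares the hard instances. Sections 5, 6 and 7 treat DSP, MNC and MVC.

# 2 SDP Relaxation and Rounding Method

Throughout, $\tau\le1/4$ is a fixed positive rational and $k=(1-\tau)n$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to0$ and are uniform over instances. We scale the total edge weight to $1$.

We work with the small set $T=V\setminus S$. If $x\in\{0,1\}^n$ is its indicator, then $\sum_i x_i=\tau n$, and the *loss* $1-w(S)$ equals $\sum_{i<j}w_{ij}\,\ell(x_i,x_j,x_ix_j)$, where

| Problem | DSP | MNC | MVC |
|---|---|---|---|
| $\ell(x,y,z)$ | $x+y-z$ | $x+y-2z$ | $z$ |

A random $T$ shows that $1-w^*\le2\tau$ for DSP and MNC, and that $1-w^*\le\tau^2$ for MVC.

A *configuration* is a triple $(p,q,z)$ with $0<p,q<1$ and $\max\{0,p+q-1\}\le z\le\min\{p,q\}$. Its *correlation* is
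$$\rho=\frac{z-pq}{\sqrt{p(1-p)q(1-q)}}.$$
Since $p(1-q)+q(1-p)\ge2\sqrt{p(1-p)q(1-q)}$, every configuration satisfies
$$p+q-2z\ge2(1-\rho)\sqrt{p(1-p)q(1-q)}.\tag{1}$$

The following lemma is essentially from [19] and [1].

**Lemma 1** *For fixed $\eta>0$, one can compute in randomized polynomial time configurations $(p_i,p_j,z_{ij})$, with correlations $\rho_{ij}$, such that:*

*(a) $\sum_ip_i=\tau n$, and the matrix $(\rho_{ij})$ with unit diagonal is positive semidefinite;*

*(b) the relaxed loss $c=\sum_{i<j} w_{ij}\ell(p_i,p_j,z_{ij})$ satisfies $\mathrm Ec\le1-w^*+\eta$;*

*(c) $\mathrm E\sum_{i\ne j}|\rho_{ij}|\le\eta n^2$.*

**Proof.** Solve the level-$(m+2)$ Lasserre relaxation of the 0/1 program. As usual, we ignore the numerical error of the solver. A solution gives consistent distributions on pairs of variables, with a positive semidefinite covariance matrix. Conditioning on one variable gives a feasible solution one level lower and preserves the objective in expectation [19].

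Choose $j$ uniformly from $\{0,\dots,m-1\}$. Then, $j$ times, pick a uniform variable, sample its value and condition on it. The average variance is at most $1/4$. Each step lowers it in expectation by at least four times the average squared covariance. Hence the final average squared covariance has expectation at most $1/(16m)$.

Now replace each variable, independently with probability $\eta/2$, by a fresh bit of mean $\tau$. Let $p_i$ and $z_{ij}$ be the resulting first and second moments. The covariances are multiplied by $(1-\eta/2)^2$. Each new variance is at least $1-\eta/2$ times the old one, plus $\eta\tau(1-\tau)/2$. So (a) and (b) hold, and (c) holds for a large constant $m$. ■

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$a(x)=\Phi^{-1}(1-x),\qquad I(x)=\varphi(a(x)).$$
A *rule* consists of a number $v\in[0,\infty]$ and possibly random targets $t_i\in[0,1]$ that always satisfy $\sum_it_i=\tau n$.

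**Algorithm**

**1. SDP Solving** Compute $(p,z)$ as in Lemma 1.

Perform the next two steps for each rule specified for the problem, and return the best set.

**2. Randomized Rounding** Put $v_i=\max\{p_i(1-p_i),v\}$ and
$$Y_{ii}=1,\qquad Y_{ij}=\frac{z_{ij}-p_ip_j}{\sqrt{v_iv_j}}\quad(i\ne j).$$
Draw $u\sim N(0,Y)$ and set $T=\{i:u_i>a(t_i)\}$.

**3. Size Adjusting** Add or remove uniformly random nodes until $|T|=\tau n$. Set $S=V\setminus T$. ■

The matrix $Y$ is positive semidefinite, and $|Y_{ij}|\le|\rho_{ij}|$. The choice $v=0$ keeps the correlations, and $v=\infty$ gives independent rounding.

# 3 Analysis of the Algorithm

Let $\Gamma_\rho(x,y)$ be the probability that two standard normal variables with correlation $\rho$ exceed $a(x)$ and $a(y)$, respectively. Given $(p,z)$, the expected loss after Step 2 is
$$s=\sum_{i<j}w_{ij}\,\mathrm E\,\ell\big(t_i,t_j,\Gamma_{Y_{ij}}(t_i,t_j)\big).$$

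**Proposition 1** *Let $0\le\lambda\le1$. Suppose that, for every output of Step 1, one of the rules has $s\le D+\lambda c$. Then for every fixed $\epsilon>0$, expected loss at most $D+\lambda(1-w^*)+\epsilon$ can be attained in polynomial time.*

**Proof.** Given the targets, $|T|$ has mean $\tau n$ after Step 2. By Lemma 2(i) below, its variance is at most $\frac14(n+\sum_{i\ne j}|\rho_{ij}|)$. Step 3 moves each node with probability at most $\big||T|-\tau n\big|/(\tau n)$. It therefore adds at most $\sqrt{\eta+1/n}/\tau$ to the expected loss. Take $\eta$ small, and solve instances of bounded size exactly. ■

In particular, we get a ratio arbitrarily close to $1-D/w^*$. For DSP and MNC we will have $D=O(\tau)$, so this is $1-D-O(\tau^2)$. For MVC we will have $D\le\tau^2$, so it is $1-D-O(\tau^4)$.

Our main results are the next two theorems. They are proved in Sections 5–7.

**Theorem 1** *For every sufficiently small fixed $\tau$ and $k=(1-\tau)n$, the algorithm runs in polynomial time and has ratio at least*
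$$\begin{array}{ll}
1-\tau+\frac\tau L\,(2\ln L-\ln\ln L-O(1))&\text{for DSP},\\[2pt]
1-2\tau+(2\sqrt2\pi-o(1))\,\tau^{3/2}&\text{for MNC},\\[2pt]
1-\tau^2+(c^*-o(1))\,\tau^4L^2&\text{for MVC}.
\end{array}$$
*For MVC it also attains $1-\tau^2+\tau^4/2-\epsilon$, for every fixed $\tau\le1/4$ and $\epsilon>0$.*

**Theorem 2** *For every sufficiently small fixed $\tau$ and $k=(1-\tau)n$, it is NP-hard to achieve the ratio*
$$\begin{array}{ll}
1-\tau+\frac\tau L\,(2\ln L-\ln\ln L+O(1))&\text{for DSP, assuming SSEH},\\[2pt]
1-2\tau+10.14\,\tau^{3/2}&\text{for MNC, assuming SSEH},\\[2pt]
1-\tau^2+(c^*+o(1))\,\tau^4L^2&\text{for MVC, assuming UGC}.
\end{array}$$

All three problems use the following standard Gaussian estimates.

**Lemma 2**

*(i) $|\Gamma_\rho(x,y)-xy|\le|\rho|\sqrt{x(1-x)y(1-y)}$.*

*(ii) Let $|\rho|<1$ and $\kappa=\sqrt{(1-\rho)/(1+\rho)}$. Then $\Gamma_\rho(x,x)$ is convex in $x$, and*
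$$x\,\Phi(-\kappa a(x/2))\le\Gamma_\rho(x,x)\le2x\,\Phi(-\kappa a(x)),\tag{2}$$
$$\frac{\partial}{\partial\rho}\Gamma_\rho(x,x)=\frac{I(x)^2}{2(1-\rho)}\,\frac{d^2}{dx^2}\Gamma_\rho(x,x).\tag{3}$$

*(iii) $x+y-2\Gamma_\rho(x,y)\le|x-y|+\sqrt{2/\pi}\,\min\{I(x),I(y)\}\arccos\rho$. For fixed $x=y\in(0,1)$, the ratio of the two sides tends to $1$ as $\rho\to1$.*

*(iv) $I(x)^2\le\frac2\pi x(1-x)$.*

*(v) If $0<x,y\le1/2$ and $0\le r<1$, then*
$$\Gamma_{-r}(x,y)\le xy\,e^{-r\,a(x)a(y)},\qquad\Gamma_{-r}(x,x)\ge x^2e^{-r(a(x)^2+2)/(1-r)}.$$

**Proof.** Write $a=a(x)$ and $b=a(y)$, and let $\varphi_\rho$ be the bivariate normal density. We use the classical identity $\partial_\rho\Gamma_\rho(x,y)=\varphi_\rho(a,b)$.

(i) Expand both indicators in Hermite polynomials and apply Cauchy–Schwarz.

(ii) Conditioning on one variable gives $\frac d{dx}\Gamma_\rho(x,x)=2\Phi(-\kappa a)$, which increases with $x$. This proves convexity and (2). The second derivative is $2\kappa\varphi(\kappa a)/\varphi(a)$, while $\varphi_\rho(a,a)=\varphi(a)\varphi(\kappa a)/\sqrt{1-\rho^2}$. This proves (3).

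(iii) The left side equals $|x-y|+2\int_\rho^1\varphi_u(a,b)\,du$. Both claims follow from
$$\varphi_u(a,b)\le\frac{e^{-\max\{a^2,b^2\}/2}}{2\pi\sqrt{1-u^2}},\qquad\varphi_u(a,a)=\frac{e^{-a^2/(1+u)}}{2\pi\sqrt{1-u^2}}.$$

(iv) The last formula gives $x(1-x)=\int_0^1\varphi_u(a,a)\,du\ge\frac\pi2I(x)^2$.

(v) For $u,u'\ge0$ we have $\varphi_{-r}(a+u,b+u')\le\varphi_{-r}(a,b)e^{-au-bu'}$. Integrating over $u,u'$ shows that $\partial_\rho\ln\Gamma_\rho\ge ab$ for $\rho\le0$. This gives the upper bound.

For the lower bound, let $X,X'$ be independent standard normal variables conditioned to exceed $a$. Then $\mathrm EXX'\le\mathrm EX^2\le a^2+2$. By Jensen's inequality,
$$\ln\frac{\Gamma_{-r}(x,x)}{x^2}\ge\mathrm E\ln\frac{\varphi_{-r}(X,X')}{\varphi(X)\varphi(X')}\ge-\frac{(r+r^2)(a^2+2)}{1-r^2}.\qquad ■$$

# 4 Hard Instances

A *model* is a finite set with a probability measure $\mu$ and a symmetric distribution on pairs $(u,u')$, with loops allowed. It is *regular* if $u$ has distribution $\mu$. The loss of a function $f$ with values in $[0,1]$ is $\mathrm E\,\ell(f(u),f(u'),f(u)f(u'))$.

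It suffices to prove hardness for models. In ours, every atom of $\mu$ is at least inverse polynomial. Replace each point $u$ by $\lceil N\mu(u)\rceil$ nodes, for polynomially large $N$. Spread the weight of each pair evenly over the corresponding pairs of distinct nodes, and add a bounded number of isolated nodes to make $\tau n$ an integer. A set of nodes determines $f$ through the fraction of copies it contains. Conversely, every $f$ can be approximated in this way. As $N$ grows, the optimal loss of the graph therefore tends to the minimum loss over all $f$ with $\mathrm E_\mu f=\tau$.

Our first source of hardness assumes the UGC [12]. A proof of that conjecture has been announced [15]; we keep it as a hypothesis.

**Lemma 3** (Austrin and Stanković) *Assume the UGC. Fix a rational $P\in(0,1/2)$ and $\zeta>0$, and put $r=P/(1-P)$. For regular models, it is NP-hard to distinguish the following cases.*

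*Yes: some $f$ with mean $P$ has $\mathrm Ef(u)f(u')\le\zeta$.*

*No: every $f$, with mean $t$ say, has $\mathrm Ef(u)f(u')\ge\Gamma_{-r}(t,t)-\zeta$.*

**Proof.** For $\{0,1\}$-valued $f$, this is Theorem 3.1 of [2] with $q=P$ and $\rho=-r$. The nodes in that construction carry bit strings indexed by the Unique Games labels. The two strings on an edge are coordinatewise $\rho$-correlated, up to a permutation. Since $|\rho|<1$, loops have weight exponentially small in the number of labels, which we may take large. The No case then extends to fractional $f$ by independent rounding and the convexity in Lemma 2(ii). ■

Our second source is the SSEH [16]. Let $A$ be the random walk operator of a regular graph, with inner products taken under the uniform measure. The hypothesis says that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish these cases:

- some set $U$ of measure $\delta$ has $\langle1_U,A1_U\rangle\ge(1-\eta)\delta$;
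- every set $U$ of measure $\delta$ has $\langle1_U,A1_U\rangle\le\eta\delta$.

We may assume $\delta=O(\eta)$, since otherwise a random set rules out the second case.

**Lemma 4** *Assume the SSEH. Fix $P,\rho\in(0,1)$ and $\zeta>0$. For regular models, it is NP-hard to distinguish the following cases.*

*Yes: some $f$ with mean $P$ has $\mathrm E(1-f(u))(1-f(u'))\ge(1-P)^{2-\rho}-\zeta$.*

*No: every $f$, with mean $t$ say, has $\mathrm Ef(u)f(u')\le\Gamma_\rho(t,t)+\zeta$.*

Raghavendra, Steurer and Tulsiani [18] proved a result of this type, and the use of randomly permuted tuples is theirs. We need the precise parameters above, so we give a proof. It combines a level-one estimate as in [13] with a martingale argument in the spirit of [4, 5].

**Proof.** Put $\Lambda=\ln\frac1{1-P}$, $N=\lceil\Lambda/\delta\rceil$ and $h=\lfloor\rho N\rfloor$. The points of the model are the $N$-tuples of nodes of the given graph, with the uniform measure.

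To draw a pair, first choose uniform nodes $y_1,\dots,y_h$. Then generate each of the two tuples independently as follows. Take a random neighbor of every $y_i$, append $N-h$ uniform nodes, and permute the coordinates at random. This model is regular and has polynomial size.

*Yes case.* Let $f$ indicate the tuples that meet $U$. Its mean tends to $P$ as $\eta\to0$. By Cauchy–Schwarz, $\|A1_U\|^2\ge(1-\eta)^2\delta$. Hence at least one of the two neighbors chosen for $y_i$ lies in $U$ with probability at most $(1+2\eta)\delta$. Both tuples avoid $U$ with probability at least
$$(1-(1+2\eta)\delta)^h(1-\delta)^{2(N-h)},$$
which tends to $(1-P)^{2-\rho}$. A vanishing rescaling of $f$ or $1-f$ makes the mean exactly $P$.

*No case.* Averaging over permutations, we may assume that $f$ is symmetric. At a cost of at most $\zeta/2$, we may also assume that its values lie in $J=[\zeta/10,1-\zeta/10]$.

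Given $y_1,\dots,y_i$, let $M_i$ be the mean of $f$ when the first $i$ coordinates are random neighbors of these nodes and the others are uniform. Then $(M_i)$ is a martingale with $M_0=t$, and $\mathrm Ef(u)f(u')=\mathrm EM_h^2$.

Fix $i<h$ and $y_1,\dots,y_i$. Write $M=M_i$, $\Delta=M_{i+1}-M_i$ and $N'=N-i\ge(1-\rho)N$. We claim that, uniformly as $\eta\to0$,
$$N'\,\mathrm E\Delta^2\le I(M)^2+o(1),\qquad N'\,\mathrm E|\Delta|^3=o(1).\tag{4}$$

Averaging over the first $i$ coordinates leaves a symmetric function $F(x_1,\dots,x_{N'})\in[0,1]$ with mean $M$. Put $d(x)=\mathrm E[F\mid x_1=x]-M$, so that $\Delta=(Ad)(y_{i+1})$. We have $|d|\le1$, and orthogonality gives $N'\|d\|^2\le1$.

Fix a small $\xi>0$ and let $B=\{|d|>\xi\}$. Write $d=d_1+d_2$ with $d_2=d\,1_B$. The measure of $B$ is at most $K\delta$, where $K\ge1$ depends only on $\xi$, $\rho$ and $P$.

We first bound $Ad_2$. The set $B'=\{A1_B>\eta^{1/3}\}$ has measure at most $K\eta^{-1/3}\delta$. Split $B$ and $B'$ into $O(K)$ and $O(K\eta^{-1/3})$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$, so they contribute at most $\eta\delta$ to $\langle1_{B'},A1_B\rangle$. Thus
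$$\|Ad_2\|^2\le\|A1_B\|^2\le\eta^{1/3}K\delta+\langle1_{B'},A1_B\rangle=O(K^2\eta^{1/3}\delta).$$
Consequently $N'\|Ad_2\|^2\to0$ as $\eta\to0$.

We next bound $W=N'\|d_1\|^2$. The sum $Z=\sum_j(d_1(x_j)-\mathrm Ed_1)$ satisfies $\mathrm EFZ=W$ and $\operatorname{Var}Z\le W$. By the mean central limit theorem [8], a sum $Z$ of independent centered variables $X_j$ can be coupled with a centered normal $Z'$ of the same variance so that
$$\mathrm E|Z-Z'|\le\frac{\sum_j\mathrm E|X_j|^3}{\operatorname{Var}Z}.$$
Here the right side is at most $2\xi$. Among $[0,1]$-valued variables with mean $M$, an upper tail indicator of $Z'$ has the largest inner product with $Z'$. Therefore $W\le\sqrt W\,I(M)+2\xi$, and so $W\le I(M)^2+4\xi$.

Finally, $\|Ad_1\|\le\|d_1\|$ and $|\Delta|^3\le4\xi(Ad_1)^2+4(Ad_2)^2$. Since $\xi$ is arbitrary, (4) follows.

Define $\psi(s,x)=\Gamma_{(\rho-s)/(1-s)}(x,x)$ on $[0,\rho]\times J$. This function is smooth, and convex in $x$. By (3),
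$$\psi_s+\frac{I(x)^2}{2(1-s)}\,\psi_{xx}=0.$$
Taylor's formula and (4) now show that $\mathrm E\psi(i/N,M_i)$ increases by at most $o(1)/N$ per step. We have $\psi(0,t)=\Gamma_\rho(t,t)$ and $\psi(h/N,x)=x^2+o(1)$. Hence $\mathrm EM_h^2\le\Gamma_\rho(t,t)+o(1)$ as $\eta\to0$. ■

In the applications, $\zeta$ is chosen after $\tau$ and is arbitrarily small. We omit it from the formulas.

# 5 Approximation of DSP

Let $g=(2\ln L-\ln\ln L-C)/L$, where $C$ is a large absolute constant.

**Rule for DSP** Take $v=0$ and $t_i=\frac{1+g}2\,p_i+\frac{1-g}2\,\tau$. ■

**Lemma 5** *For sufficiently small $\tau$, this rule has $s\le c+(1-g)\tau$.*

**Proof.** Consider an edge with configuration $(p,q,z)$, where $p\le q$, and with targets $x\le y$. Write $m=(p+q)/2$ and $z=(1-\varepsilon)m$. The relaxed loss of the edge is $(1+\varepsilon)m$. Its rounded loss is $(1+g)m+(1-g)\tau-\Gamma_\rho(x,y)$. So we must prove
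$$\Gamma_\rho(x,y)\ge(g-\varepsilon)m.\tag{5}$$
We may assume $\varepsilon<g$. Then $(1-g)m\le p\le q\le(1+g)m$ and $x\ge\max\{m/4,\tau/3\}$.

**Case 1.** $m\le L^{-1/2}$. By (1), $1-\rho\le\varepsilon(1+O(L^{-1/2}))$. Also $a(x/2)^2\le2\ln(6/\tau)$. Hence
$$\kappa^2a(x/2)^2\le\varepsilon L+o(1)\le2\ln L.$$
Apply (2) and the estimate $\Phi(-u)=\Omega(e^{-u^2/2}/(1+u))$ for $u\ge0$. With an absolute constant $c_0>0$, we get
$$\Gamma_\rho(x,y)\ge\Gamma_\rho(x,x)\ge\frac{c_0\,m\,e^{-\varepsilon L/2}}{\sqrt{\ln L}}=c_0e^{C/2}\,m\,\frac{e^{(g-\varepsilon)L/2}}L\ge\frac{c_0e^{C/2}}2(g-\varepsilon)m.$$
This proves (5) when $C$ is large.

**Case 2.** $m>L^{-1/2}$ and $\rho\ge0$. Then $\Gamma_\rho(x,y)\ge xy\ge m^2/16\ge gm$.

**Case 3.** $\rho<0$. Then $m^2\ge pq>z\ge(1-g)m$, so $p,q\ge1-2g$. Since $z-pq\ge-(1-p)(1-q)$, we have $|\rho|=O(g)$. Lemma 2(i) gives $\Gamma_\rho(x,y)\ge1/16-O(g)\ge g$. ■

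Lemma 5 and Proposition 1 prove Theorem 1 for DSP. The role of the scale $\varepsilon\approx1/L$ is familiar from algorithms for small set expansion [17].

**Proof of Theorem 2 for DSP.** Apply Lemma 4 with $P=\tau$ and $\rho=1-\varepsilon$, where $\varepsilon=(2\ln L-\ln\ln L)/L$.

In the Yes case, the optimal loss is at most $1-(1-\tau)^{1+\varepsilon}\le(1+\varepsilon)\tau$.

In the No case, it is at least $2\tau-\Gamma_\rho(\tau,\tau)$. We have $\kappa^2\ge\varepsilon/2$ and $a(\tau)^2=2L-O(\ln L)$, so $\kappa^2a(\tau)^2\ge\varepsilon L-o(1)$. By (2),
$$\Gamma_\rho(\tau,\tau)=O\big(\tau e^{-\varepsilon L/2}/\sqrt{\varepsilon L}\big)=O(\tau/L).$$
The ratio of the two optimal values is therefore at most
$$\frac{1-2\tau+O(\tau/L)}{1-(1+\varepsilon)\tau}=1-\tau+\varepsilon\tau+O(\tau/L).\qquad ■$$

# 6 Approximation of MNC

We measure how undecided a node is by
$$\chi_0(p)=\frac\pi2\cdot\frac{I(p)^2}{p(1-p)},\qquad\chi(p)=\min\{1,9\chi_0(p)\}.$$
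Lemma 2(iv) gives $\chi_0\le\chi\le1$. Normal tail estimates give $\chi(p)=\chi(1-p)=O(p^{2/3})$. By Jensen's inequality, the average $\bar\chi=\frac1n\sum_i\chi(p_i)$ is $O(\tau^{2/3})$.

**Rules for MNC**

- Rule A takes $v=0$ and $t_i=p_i$.
- Rule B takes $v=\infty$ and $t_i=\tau(1-\chi(p_i))/(1-\bar\chi)$. ■

Rule A is the rounding of [19], which is known to lose $O(\sqrt c)$. We show that it loses less when the undecided nodes carry little edge weight. When they carry much weight, Rule B gains by avoiding them.

Let $s_A$ and $s_B$ be the losses of the two rules, and put
$$\omega=\sum_{i<j}w_{ij}\,\frac{\chi(p_i)+\chi(p_j)}2.$$

**Lemma 6** $s_A\le\frac2\pi\sqrt{c\,\omega}+O(c)$ *and* $s_B\le2\tau-2\tau\omega+O(\tau^{5/3})$.

**Proof.** The second bound holds because an edge is cut with probability at most $t_i+t_j$.

For the first, consider an edge with configuration $(p,q,z)$. Put
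$$c_e=p+q-2z,\qquad\alpha=\arccos\rho,\qquad\nu=\big(p(1-p)q(1-q)\big)^{1/4}.$$
Then $|p-q|\le c_e$, and (1) gives $2\nu\sin(\alpha/2)\le\sqrt{c_e}$. By Lemma 2(iii), the edge is cut with probability
$$s_e\le c_e+\tfrac2\pi\,\alpha\nu\,\big(\chi_0(p)\chi_0(q)\big)^{1/4}.$$
We claim that
$$s_e\le\tfrac2\pi\sqrt{c_e}\,\big(\chi(p)\chi(q)\big)^{1/4}+O(c_e).\tag{6}$$

If $\chi(p)<1$ or $\chi(q)<1$, then $\chi_0(p)\chi_0(q)\le\chi(p)\chi(q)/9$. In this case (6) follows from $\alpha\le\pi\sin(\alpha/2)$ and $\pi/2<\sqrt3$.

Otherwise $p$ and $q$ lie in a fixed compact subinterval of $(0,1)$, so $\sin^2(\alpha/2)=O(c_e)$. Now (6) follows from $\alpha\le2\sin(\alpha/2)+O(\sin^2(\alpha/2))$.

Sum (6) over the edges and apply Cauchy–Schwarz. ■

**Proof of Theorem 1 for MNC.** Fix $0<K<2\sqrt2\pi$. If $c+2\tau\omega\ge K\tau^{3/2}$, then
$$s_B\le c+2\tau-K\tau^{3/2}+O(\tau^{5/3}).$$
Otherwise $c=O(\tau^{3/2})$, and the arithmetic–geometric mean inequality gives $\sqrt{c\,\omega}\le K\tau/(2\sqrt2)$. For small $\tau$ we then have
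$$s_A\le2\tau\,\frac K{2\sqrt2\pi}+O(\tau^{3/2})\le2\tau-K\tau^{3/2}.$$
Proposition 1 completes the proof. ■

The hard instance has a small core of nodes of high degree.

**Proof of Theorem 2 for MNC.** Put
$$b=\tfrac23\ln\tfrac32,\qquad\beta=\frac{\sqrt{\pi b}}{I(1/3)},\qquad\omega=\beta\sqrt\tau.$$
Choose $\rho=1-\varepsilon$ so that $\omega\big(\frac13-\Gamma_\rho(\frac13,\frac13)\big)=\tau$. By Lemma 2(iii), this is possible for small $\tau$, and
$$\varepsilon=(1+o(1))\frac{\pi\tau}{\beta^2I(1/3)^2}=(1+o(1))\frac\tau b.$$

Take the model of Lemma 4 with $P=1/3$ as the core. Scale it to measure $3\tau$ and edge weight $\omega$. Add one point of measure $1-3\tau$, carrying a loop of weight $1-\omega$. In the final graph this point becomes a clique.

In the Yes case, use the function of Lemma 4 on the core and $0$ elsewhere. Its mean is $\tau$. Its loss is at most
$$2\omega\left(\tfrac23-(\tfrac23)^{1+\varepsilon}\right)\le2\omega\varepsilon b=(2\beta+o(1))\tau^{3/2}.$$

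In the No case, let $f$ have mean $\tau$, and mean $t\in[0,1/3]$ on the core. Its value at the added point is $y=\tau(1-3t)/(1-3\tau)$. Its loss is at least
$$2\omega\big(t-\Gamma_\rho(t,t)\big)+2(1-\omega)\,y(1-y).$$
This expression is concave in $t$, so its minimum is at an endpoint. It equals $2\tau$ at $t=1/3$, and $2\tau-2\beta\tau^{3/2}+O(\tau^2)$ at $t=0$.

The ratio of the optimal values is thus at most $1-2\tau+(4\beta+o(1))\tau^{3/2}$. Since $b<0.27032$ and $I(1/3)>0.36359$, we have $4\beta<10.14$. ■

# 7 Approximation of MVC

The rule has two parameters, $\gamma\in(0,1)$ and $v>0$.

**Rule for MVC** Put $\theta_+=\gamma(1+\tau)/(\tau+\gamma)$. Draw one number $\theta\in\{-\tau,\theta_+\}$, with probabilities chosen so that $\mathrm E\theta=\gamma$. Take $t_i=\tau+\theta(p_i-\tau)$ for all $i$. ■

The probabilities exist because $-\tau<\gamma<\theta_+$, and the targets lie in $(0,1)$. Taking expectations in $(\theta+\tau)(\theta-\theta_+)=0$ gives $\mathrm E\theta^2=\gamma$. Hence $\mathrm E\,\theta(1-\theta)=0$, and
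$$\mathrm E\,t_it_j=\tau^2(1-\gamma)+\gamma p_ip_j.\tag{7}$$
There is no term linear in $p_i+p_j$. The next lemma lets us pay for the last term with the negative correlation on the edge.

**Lemma 7** *Suppose that all targets are at most $\bar t<1/2$. Put $K=a(\bar t)^2$ and $H=\max\{K\bar t^2,\ \bar t(1-\bar t)\}$. An edge $ij$ with configuration $(p,q,z)$ is left uncovered in Step 2 with probability at most*
$$\big(\tau^2(1-\gamma)+\gamma pq\big)e^{-Kr}+\frac Hv\,z,\qquad\text{where }r=\frac{pq}{\sqrt{v_iv_j}}.$$

**Proof.** Fix the targets $x,y$. Define
$$F(\rho)=\begin{cases}xy\,e^{K\rho}&\text{if }\rho\le0,\\ xy+\rho\,\bar t(1-\bar t)&\text{if }\rho\ge0.\end{cases}$$
Parts (i) and (v) of Lemma 2 give $\Gamma_\rho(x,y)\le F(\rho)$ on $[-1,1]$. The function $F$ is increasing and $H$-Lipschitz on the real line. Since $Y_{ij}\le-r+z/v$, we get
$$\Gamma_{Y_{ij}}(x,y)\le xy\,e^{-Kr}+Hz/v.$$
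Average over $\theta$ and use (7). ■

**Proof of Theorem 1 for MVC.** Take $\bar t=\tau L^3$ and $v=\sqrt\tau$. Then $K=(2-o(1))L$, and $H\le v$ for small $\tau$. Define $\gamma$ by
$$\frac\gamma{1-\gamma}=\frac{c^*K^2\tau^2}4.$$
Then $\theta_+=O(\tau L^2)$, so the targets are at most $\bar t$. We claim that every edge satisfies
$$1+\tfrac14c^*K^2pq\le e^{Kr}.\tag{8}$$
If $p,q\ge\sqrt\tau$, then $v_iv_j\le pq$ and $r\ge\sqrt{pq}$, so (8) follows from the definition of $c^*$. Otherwise $v_iv_j\le\sqrt\tau$, and
$$Kr\ge K\tau^{-1/4}pq\ge\tfrac14c^*K^2pq$$
for small $\tau$. This again gives (8).

Lemma 7 now yields $s\le\tau^2(1-\gamma)+c$, where $\gamma=(c^*-o(1))\tau^2L^2$. Proposition 1 gives the asymptotic ratio.

For an arbitrary $\tau\le1/4$, take $\gamma=\tau^2/2$ and $v=1/4$ instead. The targets are at most
$$\max\Big\{\tau+\tau^2,\ \tau+\frac{\tau(1-\tau^2)}{2+\tau}\Big\}<0.355.$$
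With $\bar t=0.355$ we have $K>0.138$ and $H/v<0.92$. Also $r=4pq$, and
$$\frac{\gamma}{\tau^2(1-\gamma)}<0.52<4K.$$
Lemma 7 therefore gives $s\le D+0.92\,c$ with $D=\tau^2-\tau^4/2$. Since $1-D\ge0.92$, Proposition 1 gives a ratio arbitrarily close to $1-D$. ■

The hard instance is a complete graph in which the edges inside a small core have been replaced.

**Proof of Theorem 2 for MVC.** Let $s_*$ attain the minimum that defines $c^*$. Choose a rational $P=(1+o(1))s_*/L$, and put
$$r=\frac P{1-P},\qquad m=\frac\tau P,\qquad E=\exp\frac{r\,\big(a(\tau/L)^2+2\big)}{1-r}=e^{2s_*}+o(1).$$

Take the model of Lemma 3 as the core and scale it to measure $m$. Add one point of measure $1-m$. Give pairs that are not both in the core their product measure. Give the core's own edges total weight $m^2E$. The total weight before normalization is $W=1+m^2(E-1)$.

In the Yes case, the function of Lemma 3, extended by $0$, has mean $\tau$ and arbitrarily small loss.

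In the No case, let $f$ have mean $\tau$, and mean $t\le P$ on the core. Its loss is at least
$$\frac{\tau^2-m^2t^2+m^2E\,\Gamma_{-r}(t,t)}W.$$
If $t\ge\tau/L$, Lemma 2(v) gives $E\,\Gamma_{-r}(t,t)\ge t^2$, so the numerator is at least $\tau^2$. If $t<\tau/L$, the numerator is at least $\tau^2(1-m^2/L^2)$. The optimal value is therefore at most
$$1-\frac{\tau^2(1-m^2/L^2)}{1+m^2(E-1)}=1-\tau^2+\tau^2m^2\big(e^{2s_*}-1+o(1)\big).$$
Since $m=(1+o(1))\tau L/s_*$, this equals $1-\tau^2+(c^*+o(1))\tau^4L^2$. ■

# 8 Final Remarks

MNC is unchanged when $S$ and its complement are exchanged, so its results also hold for $k=\tau n$. On a regular graph, the MNC loss is twice the DSP loss minus $2\tau$. The rule of Section 5 then gains $(4-o(1))\tau\ln L/L$ for MNC, which is much more than $\tau^{3/2}$. The unequal degrees in the instances of Section 6 are therefore necessary.

The constant in the MNC gain remains undetermined, between $2\sqrt2\pi$ and $10.14$. The gap comes from the Yes case of Lemma 4. As $\rho\to1$, the function there cuts about $2(1-\rho)(1-P)\ln\frac1{1-P}$ of the edge weight. A version of the lemma with $2(1-\rho)P(1-P)$ in its place, applied with $P=1/2$, would close the gap.

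Apart from the explicit MVC bound for $k\ge3n/4$, our improvements are asymptotic in $\tau$. We claim none in the middle range of $k/n$.
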